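# Worst-case sparsity of the Frank–Wolfe iterates in concave programming with a least-squares constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many non-zero components are left by Rinaldi's reduced-dimension Frank–Wolfe algorithm on a set $\{x:\|Ax-b\|^2\le\delta\}$ that contains a $k$-sparse point. Let $\kappa$ bound the restricted condition number at the sparsity level of the conclusion, and let the smoothing of the zero-norm be small enough. For almost all starting weights in $[1,2]^n$, the algorithm ends with at most $(2\kappa)^{O(k)}$ non-zeros, whatever the dimension $n$. Exponential growth in $k$ does occur. For the logarithmic formulation, among others, and every $\kappa>17+12\sqrt2$, the $\ell_1$ start leaves $e^{\Omega(k)}$ non-zeros on an open set of instances. For every $\kappa>1$ it can leave a superlinear number. In contrast, an explicit random start leaves $O(\kappa k\ln n)$ non-zeros in expectation.

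**Keywords:** zero-norm; concave programming; Frank–Wolfe method; reweighted $\ell_1$ minimization; approximation ratio

## 1. Introduction

We consider the sparse representation problem

$$\min_{x\in C}\|x\|_0,\qquad C=\{x\in R^n:\|Ax-b\|^2\le\delta\},\tag{1}$$

where $A\in R^{m\times n}$ and $\min_x\|Ax-b\|^2<\delta<\|b\|^2$. This problem arises in signal processing and regression, and it is NP-hard [18].

Minimizing the $\ell_1$ norm instead can fail even for orthonormal columns. If $A=I$, $b=(n,1,\dots,1)$ and $\delta=n-1$, the optimal value of (1) is one, but the $\ell_1$ solution has $n$ non-zeros. Rinaldi [20] replaces the zero-norm by a concave function and applies a Frank–Wolfe (FW) method with unitary stepsize, called FW-RDUS, which discards a variable for good once it vanishes. His experiments give much sparser vectors than the $\ell_1$ norm. He lists the irreversible elimination among the drawbacks of the method, and reports that it matters little in practice.

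In this paper we ask how much it can matter: *if $A$ is well conditioned and $C$ contains a $k$-sparse vector, how many variables can survive?*

For other algorithms the answer is linear in $k$. Thresholding methods match the best $k$-sparse residual, to any accuracy, with $O(\kappa k)$ non-zeros, where $\kappa$ is the restricted condition number [2,14]. Under a small-set expansion hypothesis, the exponent of $\kappa$ cannot be lowered in polynomial time [13]. Lasso minimizers have $O(\kappa k)$ non-zeros when the regularization parameter is large compared with the noise [9,10].

For reweighted $\ell_1$ minimization [7], of which FW-RDUS is a version, known results concern the estimation error [19,22] or the avoidance of saddle points [3]. The support of a local minimizer can also be bounded through its objective value [8]. We know of no earlier bound, upper or lower, on the worst-case final support in terms of $k$ and $\kappa$ alone. We prove three results, none of which assumes a noise model or a minimum signal strength.

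(i) For all four formulations of [20], with small smoothing, almost every choice of starting weights in $[1,2]^n$ leads to fewer than $s=(2\kappa)^{O(k)}$ non-zeros. Here $\kappa$ is taken at sparsity level $s$ (Proposition 3).

(ii) For $\kappa>17+12\sqrt2$, the $\ell_1$ start can leave $e^{\Omega(k)}$ non-zeros, and for every $\kappa>1$ it can leave $k^{1+\Omega(1)}$. This holds, with small smoothing, for the logarithmic formulation, for Formulation II and for Formulation I with $p<1/2$. It also holds without elimination, and hence for the algorithm of Candès, Wakin and Boyd [7] (Proposition 6).

(iii) A specific data-independent random start leaves at most $400\kappa k\ln n$ non-zeros in expectation, with $\kappa$ taken at a level $s\ge144\kappa k$ (Proposition 7).

In the cases covered by the exponential bound in (ii), the worst case is therefore $e^{\Theta(k)}$ for fixed $\kappa$.

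Section 2 recalls the formulations and the algorithm. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively, and Section 6 discusses what remains open. Two known results are stated in the appendix.

## 2. The concave formulations and the algorithm

The formulations in [20] minimize $\sum_i h(y_i)$ subject to $x\in C$ and $-y\le x\le y$, where $h$ is one of the following functions:

- *exp*: $h(y)=1-e^{-\alpha y}$, with $\alpha>0$;
- *log*: $h(y)=\ln(y+\epsilon)$;
- *Formulation I*: $h(y)=(y+\epsilon)^p$, with $0<p<1$;
- *Formulation II*: $h(y)=-(y+\epsilon)^{-p}$, with $p\ge1$.

In the last three cases $\epsilon>0$, and $h'(y)$ is proportional to $(y+\epsilon)^{-q}$ with $q=1$, $1-p$ and $1+p$, respectively. Solutions of the FW subproblems satisfy $y=|x|$, so the method can be written as follows.

### 2.1 *FW-RDUS algorithm*

(1) Let $S_0=\{1,\dots,n\}$, and let $w^1=w>0$ be the starting weights.

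(2) For $t=1,2,\dots$, compute
$$x^t\in\arg\min\Big\{\sum_{i\in S_{t-1}}w_i^t|x_i|:\ x\in C,\ \operatorname{supp}x\subseteq S_{t-1}\Big\}.$$

(3) Set $S_t=\operatorname{supp}x^t$, and $w_i^{t+1}=h'(|x_i^t|)$ for $i\in S_t$.

A run that stops is regarded as constant from then on. A starting point $(x^0,y^0)$ with $y^0>0$ gives $w_i=h'(y_i^0)$, and every $w>0$ arises in this way up to a common factor. We call $w=(1,\dots,1)$ the *$\ell_1$ start*.

### 2.2 *Basic estimates*

Let $g^t=A^{\mathrm T}(b-Ax^t)$. Since $0\notin C$, the Karush–Kuhn–Tucker (KKT) conditions give $\|Ax^t-b\|^2=\delta$ and a number $\lambda_t>0$ such that

$$|g_i^t|\le\lambda_tw_i^t\quad(i\in S_{t-1}),\qquad g_i^t=\lambda_tw_i^t\operatorname{sign}x_i^t\quad(i\in S_t).\tag{2}$$

Slater's condition holds at the first step by assumption, and at later steps because $g^t_{S_t}\ne0$. Expanding $\|Az-b\|^2$ around $x^t$, we obtain

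$$\tfrac12\|A(z-x^t)\|^2\le\langle g^t,z-x^t\rangle\qquad\forall z\in C,\tag{3}$$

with equality if $\|Az-b\|^2=\delta$.

Throughout, $x^\star\in C$ has support $K$, with $|K|=k$. We say that $A$ has *condition $\kappa$ at level $s$* if $\kappa=L/\mu$, $\mu>0$, and

$$\mu\|z\|^2\le\|Az\|^2\le L\|z\|^2\qquad\text{whenever }\|z\|_0\le s.$$

By rescaling the data and the variables, we may assume $L=\lambda_1=1$. This replaces $\epsilon$ by $\epsilon L/\lambda_1$ and $\alpha$ by $\alpha\lambda_1/L$, and we then call the problem *normalized*. In a normalized problem,

$$\|(g^t-g^1)_J\|\le\|A(x^t-x^1)\|\qquad\text{if }|J|\le s,\tag{4}$$

$$\|z\|\le\sqrt\kappa\,\big(\|Az\|+2\|z\|_1/\sqrt s\big)\qquad\forall z\in R^n.\tag{5}$$

To see (5), split $z$ as in [6] into blocks $z_0,z_1,\dots$ of $s$ entries of decreasing modulus. Then $\sum_{j\ge1}\|z_j\|\le\|z\|_1/\sqrt s$ and $\|z_0\|\le\sqrt\kappa(\|Az\|+\sum_{j\ge1}\|z_j\|)$.

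The next result is a version of the usual cone argument [4,6].

PROPOSITION 1 *Let $A$ have condition $\kappa$ at level $s\ge144\kappa k$, and let $w\in[1,2]^n$. Then*
$$\|A(x^1-x^\star)\|\le8\lambda_1\sqrt{k/\mu},\qquad\|x^1_{K^c}\|_1\le8k\lambda_1/\mu.$$

*Proof* Normalize, and put $d=x^\star-x^1$ and $X=\|Ad\|$. By (2) and (3),
$$\tfrac12X^2+\|d_{K^c}\|_1\le2\|d_K\|_1.$$
Hence $\|d\|_1\le3\sqrt k\|d\|$, and (5) gives $\|d\|\le2\sqrt\kappa X$. It follows that $\frac12X^2+\|d_{K^c}\|_1\le4\sqrt{\kappa k}\,X$. Thus $X\le8\sqrt{\kappa k}$ and $\|d_{K^c}\|_1\le8\kappa k$. ■

## 3. A bound independent of the dimension

We first show that a gap among the moduli of the entries of $x^\star$ confines the iterates, as long as many variables survive.

PROPOSITION 2 *Let the problem be normalized, with $w\in[1,2]^n$. Let $a\ge\sqrt{\kappa k}$ and $H\subseteq K$ satisfy*
$$\|x^\star_{K\setminus H}\|\le a,\qquad|x_i^\star|\ge150\sqrt\kappa\,a\quad(i\in H),\tag{6}$$
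*and let $A$ have condition $\kappa$ at level $s\ge500^2\kappa a^2$. If $|S_t|\ge s$, then*
$$\|A(x^t-x^1)\|\le40a,\qquad\|x^t-x_H^\star\|\le73\sqrt\kappa\,a.\tag{7}$$

*Proof* We use induction on $t$. Put $d=x^t-x_H^\star$, $X=\|A(x^t-x^\star)\|$ and $D=\|A(x^t-x^1)\|$. Then $\|Ad\|\le X+a$ and, by Proposition 1, $D\le X+8a$.

We claim that $X\le32a$. For $t=1$ this follows from Proposition 1. For $t>1$, let $\omega=\min\{|g_j^t|:j\in S_t\setminus H\}$. By (6) and the induction hypothesis, every entry of $x^{t-1}$ in $H$ has larger modulus than every entry outside $H$. Since $h'$ is decreasing, (2) gives $|g_i^t|\le\omega$ for $i\in H$. Therefore (3) yields

$$\tfrac12X^2\le\langle g^t,x^\star_{K\setminus H}\rangle-\langle g^t,d\rangle\le a\|g_K^t\|+\omega\big(2\|d_H\|_1-\|d\|_1\big).\tag{8}$$

By (4), $\|g_K^t\|\le2\sqrt k+D\le X+10a$. Applying (4) to $s-k\ge s/2$ indices of $S_t\setminus H$ gives $\omega\le2+D\sqrt{2/s}$, so $2a\omega\le6a+X/4$. By (5),
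$$2\|d_H\|_1\le2\sqrt k\|d\|\le2a(X+a)+\|d\|_1.$$
Substituting in (8), we obtain
$$\tfrac12X^2\le a(X+10a)+(6a+X/4)(X+a).$$
This reads $X^2\le29aX+64a^2$, which proves the claim. In particular, $D\le40a$ and $\|Ad\|\le33a$.

Now let $J$ be the set of $i\in S_t$ for which $x_i^t$ and $x_i^1$ have opposite signs. On $J$ we have $|g_i^t-g_i^1|\ge1$. Since $s>1600a^2$, (4) gives $|J|\le1600a^2$. By (3) and its equality case,
$$\langle g^1,d\rangle=\langle g^1,x^t-x^1\rangle+\langle g^1,x^1-x^\star\rangle+\langle g^1,x^\star_{K\setminus H}\rangle\le\tfrac12D^2+2a^2\le802a^2.$$
For $i\notin H\cup J$ we have $g_i^1d_i\ge|d_i|$. Hence
$$\|d\|_1\le802a^2+3\|d_{H\cup J}\|_1\le802a^2+121a\|d\|.$$
Inserting this in (5) gives $\|d\|\le33\sqrt\kappa\,a+3.3a+\frac12\|d\|$, and (7) follows. ■

A confined sequence with large support can only converge to an unstable point. As in [12], such points attract a null set of starts. Let $\Delta=\max_{i\in K}|x_i^\star|/\min_{i\in K}|x_i^\star|$.

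PROPOSITION 3 *Consider any of the four formulations. There is a constant $c_h$, depending only on $q$ (absolute for* exp*), with the following property. Let $A$ have condition $\kappa$ at a level*
$$s\ge c_h\,\kappa^2k\,\min\{(151^2\kappa)^k,\ \kappa k\Delta^2\}.$$
*Then, for almost every $w\in[1,2]^n$ such that*
$$\epsilon\le q\lambda_1/(4L)\qquad(\text{for exp: }\alpha\ge4L/\lambda_1),\tag{9}$$
*we have $\|x^t\|_0<s$ for all sufficiently large $t$.*

Note that $\lambda_1\ge\|g^1\|_\infty/2$ is bounded below by a positive number depending only on $(A,b,\delta)$. So (9) holds on all of $[1,2]^n$ when $\epsilon$ is small enough, or $\alpha$ is large enough.

*Proof* For a fixed run we work in the normalized problem.

*(a) Choice of the gap.* Start with $H=K$ and $a=\sqrt{\kappa k}$. While some $i\in H$ violates (6), remove it from $H$ and multiply $a$ by $151\sqrt\kappa$. This preserves the first inequality in (6), and ends with $a^2\le\kappa k(151^2\kappa)^k$. Alternatively, if the initial choice fails, then $\|x^\star\|\le150\kappa k\Delta$, and we can take $H=\emptyset$ and $a=150\kappa k\Delta$. We may thus assume (6) and $s\ge c_h\kappa a^2/150^2$, so that Proposition 2 applies if $c_h$ is large.

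*(b) Null sets.* If the columns of $A_S$ are independent, let $\mathcal E_S=\{x\in R^S:\|A_Sx-b\|^2=\delta\}$. This is a non-degenerate ellipsoid whenever $S$ occurs as a support. We claim that, for each $t$ and $S$, each of the following events occurs only for a null set of $w$:

1. $S_{t-1}=S$ and $w^t$ lies in a given null cone of $R^S$;
2. $S_t=S$ and the columns of $A_S$ are dependent;
3. $S_t=S$ and $x^t$ lies in a given null subset $Z$ of $\mathcal E_S$.

Statement 1 is clear for $t=1$. By (2), $w_S^t$ is proportional to $g_S^t$ up to finitely many choices of signs. In events 2 and 3, $g_S^t$ lies in a null cone, namely the range of $A_S^{\mathrm T}$ or the cone of normals to $\mathcal E_S$ at points of $Z$. So statement 1 implies statements 2 and 3.

Next consider the map $(x,\theta)\mapsto\theta\,(h'(|x_i|))_{i\in S}$ on $\mathcal E_S\times(0,\infty)$. It is a local diffeomorphism wherever all $x_ig_i$ are positive, with $g=A^{\mathrm T}(b-Ax)$. Indeed, a non-zero kernel would force the vector with entries $\operatorname{sign}(x_i)\,h'(|x_i|)/h''(|x_i|)$ to be orthogonal to $g_S$, whereas their product is negative. Hence statement 3 at time $t$ implies statement 1 at time $t+1$, and the claim follows.

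*(c) Convergence.* Suppose that $S_t=S$ for all large $t$, with $|S|\ge s$. By (b), we may assume that the columns of $A_S$ are independent. By compactness of $\mathcal E_S$, the weights and $\|g_S^t\|$ stay between positive constants. So do $\lambda_t$ and the $|g_i^t|$, $i\in S$. Let $\Psi(x)=\sum_{i\in S}h(|x_i|)$. Concavity, (2) and (3) give
$$\Psi(x^t)-\Psi(x^{t+1})\ge\frac{\langle g^{t+1},x^t-x^{t+1}\rangle}{\lambda_{t+1}}=\frac{\|A(x^{t+1}-x^t)\|^2}{2\lambda_{t+1}}.$$
Thus the steps tend to zero, and the signs of $g_S^t$, hence those of $x^t$, are eventually constant. After changing the signs of some columns, we may take them to be positive. We extend $\Psi$ analytically across the boundary of the positive orthant. The vector $\nabla\Psi(x^t)$ is normal to $\mathcal E_S$ at $x^{t+1}$, so the tangential part of $\nabla\Psi(x^{t+1})$ is $O(\|x^{t+1}-x^t\|)$. By Proposition A1, $x^t\to\bar x$. Let $\bar g=\lim g^t$.

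*(d) Instability.* For large $t$ we have $x^{t+1}=\Phi(x^t)$, where $\Phi(x)$ is the point of $\mathcal E_S$ at which $g_S$ is a positive multiple of $\nabla\Psi(x)$. Put
$$W=\operatorname{diag}\big(-\bar g_i\,h''(\bar x_i)/h'(\bar x_i)\big)_{i\in S}\succ0.$$
Differentiating the relation that defines $\Phi$, we obtain
$$\langle A_S\,\Phi'(\bar x)u,A_Sv\rangle=\langle Wu,v\rangle\qquad\forall u,v\perp\bar g_S.$$
So $\Phi'(\bar x)$ is invertible, and its largest eigenvalue is the maximum of $\langle Wv,v\rangle/\|A_Sv\|^2$ over non-zero $v\perp\bar g_S$.

By (4) and (7), at most $6400a^2$ indices of $S$ have $\bar g_i<1/2$. In the power cases, (7) also shows that at most $k+16\cdot73^2\kappa a^2/q^2$ indices have $\bar x_i\ge q/4$. By (9), all other indices satisfy $W_{ii}>1$, and there are at least two of them if $c_h$ is large. A non-zero $v\perp\bar g_S$ supported on two such indices satisfies $\langle Wv,v\rangle>\|v\|^2\ge\|A_Sv\|^2$. Hence $\Phi'(\bar x)$ has an eigenvalue larger than one.

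This property does not depend on the normalization. By Proposition A2, $x^t$ eventually lies in a null subset of $\mathcal E_S$ that depends only on $S$ and the signs. By (b), this happens only for a null set of $w$. ■

## 4. Instances with exponentially many surviving variables

When $\epsilon$ is negligible, a variable of ordinary size is almost unpenalized in comparison with a tiny one. A tiny variable can be given any weight by adjusting its value. The algorithm can therefore imitate a sequence of least-squares refits in which variables are added at chosen times. We first make this precise, and then construct a sequence of refits that travels very far while hardly changing the residual norm.

### 4.1 *Realization of refitting sequences*

DEFINITION 1 *Let $f$ be a quadratic function on $R^r$ with Hessian $Q\succ0$, let $G=-\nabla f$, and let $n_1,\dots,n_r$ be positive integers. Points $\bar z^1,\dots,\bar z^T\ge0$ with $\bar G^t=G(\bar z^t)\ge0$ form a* refitting sequence *if:*

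(i) *$\bar G_i^1=\sqrt{n_i}$ for all $i$;*

(ii) *for $t\le T-2$ and all $i$, exactly one of $\bar z_i^t$ and $\bar G_i^{t+1}$ is positive;*

(iii) *$\bar z^{T-1}\ne\bar z^T$ have the same support $I$, and $\bar G_I^T=0$.*

For such a sequence,
$$f(\bar z^t)-f(\bar z^{t+1})=\langle\bar G^{t+1},\bar z^{t+1}\rangle+\tfrac12\|Q^{1/2}(\bar z^{t+1}-\bar z^t)\|^2.\tag{10}$$
Hence $\bar E_t=f(\bar z^t)-f(\bar z^T)>0$ for $t<T$. We say that the sequence has *size* $\Lambda\ge2$ if the following all lie in $[1/\Lambda,\Lambda]$: the numbers $r$, $T$, $n_i$ and $\bar E_t$, the eigenvalues of $Q$, and the non-zero entries of all $\bar z^t$ and $\bar G^t$.

PROPOSITION 4 *Let $q>1/2$ and $0<\nu<1$. For every refitting sequence of size $\Lambda$ there is an instance of (1), with $A$ invertible and $n\le\Lambda^{c(q,\nu)}$, such that:*

(i) *every eigenvalue of $A^{\mathrm T}A$ is within $\nu$ of $1$ or of an eigenvalue of $Q$;*

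(ii) *$C$ contains a vector with at most $\sum_{i\in\operatorname{supp}\bar z^1}n_i+8\bar E_1+2$ non-zeros;*

(iii) *for all small $\epsilon$, every iterate of FW-RDUS from the $\ell_1$ start has at least $\sum_{i\in I}n_i$ non-zeros.*

*These properties persist under small perturbations of $(A,b,\delta,w)$. Property (iii) also holds for the unitary-stepsize FW method without elimination.*

*Proof* We first take $\epsilon=0$, so that the surviving variables have weights $|x_i|^{-q}$. Let $N$ be a large integer. The vector $x$ consists of:

- a main block of $n_i$ coordinates for each $i\le r$, whose sum is denoted by $\sqrt{n_i}\,z_i$;
- an auxiliary block of $N$ coordinates for each $j=1,\dots,T-1$, whose mean is denoted by $\xi_j$;
- $\lceil8\bar E_1\rceil+1$ idle coordinates $x_l$.

Let $x^\perp$ be obtained from the main and auxiliary blocks by subtracting their means. For parameters $\beta_j,z^1\in R^r$ and $\xi_j^1$ to be chosen, define

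$$F(x)=f(z)+\sum_j\Big[N\big(\tfrac12\xi_j^2-(1+\xi_j^1)\xi_j\big)+\sqrt N\,\xi_j\langle\beta_j,z-z^1\rangle\Big]+\tfrac12\|x^\perp\|^2+\tfrac12\sum_l(x_l^2-x_l).$$

At a point with $x^\perp=0$ and zero idle part, the entries of $-\nabla F$ on the three kinds of coordinates are

$$\frac{G_i(z)-\sqrt N\sum_j\xi_j\beta_{ji}}{\sqrt{n_i}},\qquad\gamma_j=1+\xi_j^1-\xi_j-\frac{\langle\beta_j,z-z^1\rangle}{\sqrt N},\qquad\frac12.\tag{11}$$

We construct iterates $x^t=(z^t,\xi^t)$ of this form.

*(a) The unknowns.* Take numbers $E_t\in[\bar E_t/2,2\bar E_t]$ for $t<T$, and numbers $\pi_{tj}$ with $|\pi_{tj}-1|\le1/(8T^2)$ for $t<j<T$. Set $\pi_{tt}=1/2$, $\pi_{tj}=0$ for $j<t$, and
$$u_t=\frac{E_t}{N\sum_j\pi_{tj}},\qquad\xi_j^t=u_t\pi_{tj}\quad(t<T),\qquad\xi^T=0.$$
Let $\Gamma^1=\bar G^1$. For $t<T$, we define $z_i^t$ and $\Gamma_i^{t+1}$ by the relation

$$\Gamma_i^{t+1}/\sqrt{n_i}=\big(u_t\sqrt{n_i}/z_i^t\big)^q\tag{12}$$

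and one further rule. If $\bar z_i^t>0$, we set $z_i^t=\bar z_i^t$. Otherwise we set $\Gamma_i^{t+1}=\bar G_i^{t+1}$ when $t\le T-2$, and $\Gamma_i^T=\bar G_i^T+1$ when $t=T-1$. Let $z^T$ be the vector supported in $I$ with $G_I(z^T)=\Gamma_I^T$. Finally, determine the $\beta_j$ from the triangular system

$$\sqrt N\,u_t\sum_j\pi_{tj}\beta_j=G(z^t)-\Gamma^t,\qquad t=1,\dots,T-1.\tag{13}$$

*(b) Estimates.* Let $q'=\min\{q,1\}>1/2$. In this proof, $O(\cdot)$ hides a power of $\Lambda$ whose exponent depends only on $q$. Uniformly in the unknowns, $u_t=O(1/N)$, $1/u_t=O(N)$ and $z^t-\bar z^t=O(N^{-q'})$. The right-hand side of (13) is also $O(N^{-q'})$.

The triangular matrix with $1/2$ on the diagonal and $1$ above it has an inverse whose rows, from the diagonal on, are $2,-4,4,\dots$. This inverse has $\infty$-norm at most $4T$, so that of $(\pi_{tj})$ has $\infty$-norm at most $8T$. Therefore
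$$\beta_j=O(N^{1/2-q'}),\qquad\gamma_j(x^t)=1+O(N^{-q'}),$$
$$F(x^t)-F(x^T)=\bar E_t-E_t+O(N^{-q'}).$$
If $N$ is a sufficiently large power of $\Lambda$, rounded up, the continuous map
$$E_t\mapsto E_t+F(x^t)-F(x^T),\qquad\pi_{tj}\mapsto\gamma_j(x^{t+1})^{-1/q}$$
sends the box of unknowns into itself. By Brouwer's theorem it has a fixed point, which we adopt.

*(c) The instance.* In orthonormal coordinates, the Hessian of $F$ differs from $\operatorname{diag}(Q,\mathrm{Id})$ only by off-diagonal blocks formed by the $\beta_j$. Since $q'>1/2$, a large power $N$ makes it positive definite and gives (i). Write $F=\frac12\|Ax-b\|^2+\text{const}$, and choose $\delta$ so that $C=\{F\le F(x^T)\}$.

Since $\bar z^T$ minimizes $f$ among vectors supported in $I$, we have $F(x^T)\ge f(\bar z^T)$. The point with $z=\bar z^1$, $\xi=0$, $x^\perp=0$ and idle coordinates $1/2$ satisfies $F<f(\bar z^T)$. This gives (ii).

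*(d) The iterates.* All $x^t$ lie on the boundary of $C$. By (11) and (13), $x^1$ satisfies (2) with $w=(1,\dots,1)$ and $\lambda_1=1$. In particular, $0\notin C$.

For $t<T$, the point $x^{t+1}$ satisfies (2) with $\lambda_{t+1}=u_t^q$:

- On the main blocks this follows from (12), (13) and the definition of $z^T$. At time $T$, the blocks outside $I$ vanish with the strict inequality $|G_i(z^T)|<\bar G_i^T+1$.
- On an auxiliary block $j>t$, it is the fixed-point equation $\gamma_j(x^{t+1})=\pi_{tj}^{-q}$.
- The auxiliary block $j=t$ vanishes with the strict inequality $|\gamma_t(x^{t+1})|<2^q$.

As $C$ is strictly convex, the subproblems have unique solutions. So $x^1,\dots,x^T$ are the iterates.

We have $F(x^T)-f(\bar z^T)=O(N^{-q'})$. Thus every point of $C$ supported in $S_T$ is within $O(N^{-q'/2})$ of the block-constant vector defined by $\bar z^T$, and is positive on all of $S_T$. No further variable can be eliminated, and $|S_T|=\sum_{i\in I}n_i$.

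*(e) Perturbations.* For given support and signs, the solution of the equalities in (2) on the boundary of $C$ depends continuously on the data and the weights. All inequalities above are strict. Hence the conclusions persist for nearby $(A,b,\delta,w)$ and small $\epsilon>0$.

Without elimination, a zero variable has weight $\epsilon^{-q}$. Along the run just described, $g^t$ is bounded and $\lambda_t$ is bounded away from zero, uniformly in $t$ and in small $\epsilon$. So the additional inequalities in (2) hold for small $\epsilon$, and the two methods have the same iterates. ■

### 4.2 *A recursive construction*

Fix $0<\rho<1$. A *network* with $d$ nodes consists of a strictly lower triangular matrix $B\in R^{d\times d}$ and vectors $c,o\in R^d$ such that

$$\|B\varphi\|^2+\rho^2\langle o,\varphi\rangle^2\le\rho^2\|\varphi\|^2\qquad\forall\varphi\in R^d.\tag{14}$$

For a *state* $\sigma\in\{-1,0,1\}^d$, with $D_\sigma=\operatorname{diag}\sigma$, and a *load* $\tau\in R$, define $U$, $V$ and the output $Y$ by

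$$U=c+BD_\sigma U,\qquad V=\tau o+B^{\mathrm T}D_\sigma V,\qquad Y=\langle o,D_\sigma U\rangle.\tag{15}$$

DEFINITION 2 *A* lever *with load $v>0$ and stroke $M$ is a network with states $\sigma^0,\dots,\sigma^T$, $T\ge2$, such that, under the load $v$:*

(a) *$\sigma^0$ and $\sigma^T$ have no zero entry, and every other $\sigma^t$ has exactly one, at a node $j(t)$; we put $j(0)=j(1)$ and $j(T)=j(T-1)$;*

(b) *$Y(\sigma^0)=-M$, $Y(\sigma^T)=M$, and $|Y(\sigma^t)|<M$ otherwise;*

(c) *in state $\sigma^t$, $U_j=|V_j|>0$ for $j=j(t)$, and $U_j>|V_j|$ for all other $j$;*

(d) *no entry jumps directly between $-1$ and $1$, and $\sigma_j^{t+1}=-\sigma_j^{t-1}=\operatorname{sign}V_j(\sigma^t)$ for $0<t<T$ and $j=j(t)$.*

The *margin* of a lever is the least of $v$, the $U_j(\sigma^t)$, and the slacks of the strict inequalities in (b) and (c).

The first construction below runs a smaller lever forwards and then backwards. This recursion is borrowed from the Klee–Minty cube [11], and a similar one gives long Lasso paths [15]. Here it serves to increase the ratio of stroke to load while preserving (14).

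PROPOSITION 5 *For every $\ell\ge1$ there are levers with*

(i) *$d=\ell+1$ and $M/v\ge(2\rho^2)^\ell$;*

(ii) *$d=2^{\ell+1}-1$ and $M/v\ge(1+\rho^2)^\ell$.*

*In both cases $v\le M$. The numbers $T$, $M$, $U_j(\sigma^t)$ and the reciprocal of the margin are at most $e^{c(\rho)\ell}$. The last node, denoted by $*$, satisfies $\sigma_*^1=-1$, $\sigma_*^T=1$, $V_*>0$ and $U_*(\sigma^1)\ge\rho M/4$.*

*Proof* We start with $d=1$, $B=0$, $c=o=v=M=1$ and the states $-1,0,1$. We then apply one of two constructions $\ell$ times.

Both use the fact that $U$ and $Y$ do not depend on the load, while $V$ is linear in it. Hence the reversed sequence of states satisfies (a), (c) and (d) under the load $-v$. Moreover, $U_j>|V_j|$ for all $j$ under any load of modulus less than $v$.

(i) Add a node $*$, let the new vector $o'$ be its coordinate vector, and set
$$v'=v/\rho,\qquad U_*=v'+\rho(M-Y).$$
The new row of $B$ is $-\rho o^{\mathrm T}$, so (14) is preserved. We have $V_*=v'$, and the old network receives the load $-\sigma_*v$. Take the states
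$$(\sigma^0,-1),\dots,(\sigma^{T-1},-1),\ (\sigma^T,0),\ (\sigma^{T-1},1),\dots,(\sigma^0,1).$$
Then $U_*\ge V_*$, with equality only in the middle state, and the new output is $\sigma_*U_*$. So (a)–(d) hold with $M'=v'+2\rho M$, which gives
$$M'/v'=1+2\rho^2M/v.$$

(ii) Take two copies, with outputs $Y_1$ and $Y_2$, and add a node $*$. Set
$$o'=\frac{(o/\sqrt2,\ o/\sqrt2,\ \rho)}{\sqrt{1+\rho^2}},\qquad v'=v\sqrt{\frac2{1+\rho^2}},\qquad v_*=\frac{\sqrt2\,\rho v}{1+\rho^2},$$
$$U_*=v_*+\frac\rho{\sqrt2}(2M-Y_1+Y_2).$$
To check (14), put $y_i=\langle o,\varphi_i\rangle$. The new row contributes $\rho^2(y_1-y_2)^2/2$, and $\langle o',\varphi\rangle^2\le(y_1+y_2)^2/2+\varphi_*^2$. So (14) follows from the inequalities for the two copies.

We have $V_*=v_*$. The copies receive the loads $v(1-\sigma_*\rho^2)/(1+\rho^2)$ and $v(1+\sigma_*\rho^2)/(1+\rho^2)$. Take the states
$$(\sigma^t,\sigma^0,-1)_{0\le t<T},\qquad(\sigma^T,\sigma^0,0),\qquad(\sigma^T,\sigma^t,1)_{0<t\le T}.$$
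A moving copy has load $v$, and a resting copy has a positive load of at most $v/(1+\rho^2)$. Again $U_*\ge V_*$, with equality only in the middle state. On the three groups of states, $\sqrt{1+\rho^2}$ times the new output equals
$$-\tfrac{1+\rho^2}{\sqrt2}(M-Y_1)-\rho v_*,\qquad0,\qquad\tfrac{1+\rho^2}{\sqrt2}(M+Y_2)+\rho v_*.$$
So (a)–(d) hold with $M'=\sqrt{2(1+\rho^2)}\,M+\rho v_*/\sqrt{1+\rho^2}$, and $M'/v'\ge(1+\rho^2)M/v$.

Both constructions double $T$ and preserve $v\le M$. The formulas show that they decrease the margin, and increase $\max\{M,U_j\}$, by at most a factor depending on $\rho$. They also preserve $Y(\sigma^1)\le0$. Consequently, in the new state of index one, $U_*$ is at least $v'+\rho M$ in case (i) and $v_*+\rho M/\sqrt2$ in case (ii). Each of these is at least $\rho M'/4$. ■

### 4.3 *The lower bounds*

PROPOSITION 6 *Let $h'(y)$ be proportional to $(y+\epsilon)^{-q}$ with $q>1/2$. Let $\kappa>1$ and $0<\rho<(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There are $c_1,c_2>0$, depending on $q,\kappa,\rho$, with the following property. For every large $k$ there is an instance of (1) such that $A$ is square, $A^{\mathrm T}A$ has condition number at most $\kappa$, the optimal value is at most $k$, and, for all small $\epsilon$, every iterate of FW-RDUS from the $\ell_1$ start has at least $s^\star$ non-zeros. We can arrange that:*

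(i) *$s^\star\ge e^{c_1k}$ and $n\le e^{c_2k}$, if $\rho>1/\sqrt2$, a choice available when $\kappa>17+12\sqrt2$;*

(ii) *$s^\star\ge c_1k^{1+\log_2(1+\rho^2)}$ and $n\le k^{c_2}$, for any admissible $\rho$.*

*The same holds for all nearby data and starting weights, and for the method without elimination.*

*Proof* Take the corresponding lever from Proposition 5. Multiply $c$ and $v$ by a common factor, which scales $U$, $V$ and $M$ likewise, so that $vM=d$.

*(a) A quadratic function.* To each node $j$ we associate two variables $j^+$ and $j^-$. For each state, put

$$z_{j^\pm}=\tfrac12(1\pm\sigma_j)(U_j\pm V_j),\qquad G_{j^\pm}=\tfrac12(1\mp\sigma_j)(U_j\pm V_j).\tag{16}$$

Write each $\varphi\in R^{2d}$ as $\varphi_{j^\pm}=\varphi'_j\pm\varphi''_j$, and define
$$(P\varphi)_{j^\pm}=(B\varphi'')_j\pm(B^{\mathrm T}\varphi')_j.$$
The matrix $P$ is symmetric, and $\|P\|\le\rho$ by (14).

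For $\varphi=z-G$ we have $\varphi'=D_\sigma V$ and $\varphi''=D_\sigma U$. With $\tilde c_{j^\pm}=c_j\pm vo_j$, equations (15) become $z+G=\tilde c+P(z-G)$. Hence $G=-\nabla f(z)$ in every state, where
$$f(z)=\tfrac12z^{\mathrm T}Qz-\hat c^{\mathrm T}z,\qquad Q=(\mathrm{Id}+P)^{-1}(\mathrm{Id}-P),\qquad\hat c=(\mathrm{Id}+P)^{-1}\tilde c.$$
The eigenvalues of $Q$ lie in $[1/\chi,\chi]$, where $\chi=(1+\rho)/(1-\rho)<\sqrt\kappa$.

Let $z^t$ and $G^t$ correspond to $\sigma^t$, for $1\le t\le T$. They are non-negative by (c). We check Definition 1(ii) for $j^+$, the case $j^-$ being symmetric. By (c) and (d), $U_j+V_j$ is positive in the states $\sigma^1,\dots,\sigma^{T-1}$, except when $\sigma_j$ crosses zero downwards, where it vanishes. Therefore (16) gives:

| $(\sigma_j^t,\sigma_j^{t+1})$ | $z_{j^+}^t$ | $G_{j^+}^{t+1}$ |
|---|---|---|
| $(1,1),\ (0,1),\ (1,0)$ | positive | zero |
| $(-1,-1),\ (0,-1),\ (-1,0)$ | zero | positive |

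Definition 1(iii) holds with $I$ consisting of $j^+$ when $\sigma_j^T=1$ and of $j^-$ when $\sigma_j^T=-1$. Here we use that $\sigma^{T-1}$ and $\sigma^T$ differ only at $j(T)$, and that $U_j$ and $V_j$ do not depend on $\sigma_j$, since $B$ is strictly triangular.

*(b) The total decrease of $f$.* We have $f(z)=-\frac12\langle z,\hat c+G\rangle$ and $2z=\tilde c+(\mathrm{Id}+P)\varphi$. By (15),
$$\langle c,D_\sigma V\rangle=\langle D_\sigma U,V-B^{\mathrm T}D_\sigma V\rangle=vY,$$
so $\langle\tilde c,\varphi\rangle=4vY$. It follows that $f(z)=\text{const}-vY-\frac12\langle z,G\rangle$. Since $\langle z^T,G^T\rangle=0$, we obtain
$$f(z^1)-f(z^T)\le2vM=2d.$$

*(c) The first step.* Let $n_i=\max\{1,\lceil(G_i^1)^2\rceil\}$, so that $|G_i^1-\sqrt{n_i}|\le1$. Fix a large integer $n_0$ and put $\theta_i=(G_i^1-\sqrt{n_i})/\sqrt{n_0}$. For each of the $2d$ variables $z_i$, add a variable $y_i$ with multiplicity $n_0$, and define
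$$\tilde f(z,y)=f(z)+\tfrac12\sum_i(y_i-\theta_iz_i-R_0)^2,$$
$$y_i^1=R_0+\theta_iz_i^1-\sqrt{n_0},\qquad y_i^t=R_0+\theta_iz_i^t\quad(t\ge2).$$
The choice $R_0=1+\sqrt{n_0}+\max_{i,t}z_i^t$ makes all $y_i^t\ge1$. At $t=1$, the entries of $-\nabla\tilde f$ are $\sqrt{n_i}$ and $\sqrt{n_0}$. At later times they are $G_i^t$ and $0$. So $(z^t,y^t)$ is a refitting sequence, with $\bar E_1\le(2+n_0)d$.

The Hessian of $\tilde f$ is congruent to $\operatorname{diag}(Q,\mathrm{Id})$ through a matrix within $n_0^{-1/2}$ of the identity. We can thus fix $n_0$ and $\nu$, depending only on $\kappa$ and $\rho$, so that Proposition 4 gives a condition number below $\kappa$.

The sequence has size $e^{O(\ell)}$ by Proposition 5 and (16). For the lower bound on the $\bar E_t$, we use (10) and the fact that an entry of $G^{T-1}-G^T$ equals $U_{j(T)}$. Hence $n\le e^{O(\ell)}$.

*(d) Counting.* The support of $z^1$ has $d$ elements. All but one have $G_i^1=0$, so $n_i=1$. For the remaining one, (14) and (15) give
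$$G_i^1=|V_{j(1)}|\le v/(1-\rho)\le\sqrt d/(1-\rho).$$
By Proposition 4(ii), the optimal value of (1) is at most $c_3d$, with $c_3$ depending only on $\kappa$ and $\rho$.

On the other hand, $*^+\in I$ and $G^1_{*^+}=U_*+V_*\ge\rho M/4$. By Proposition 4(iii), every iterate has at least
$$n_{*^+}\ge\frac{\rho^2M^2}{16}=\frac{\rho^2}{16}\,d\,\frac Mv$$
non-zeros. Taking the largest $\ell$ with $c_3d\le k$, we obtain (i) and (ii) from the two parts of Proposition 5. ■

## 5. A random start

In Proposition 6(i), the output exceeds the optimum by a fixed power of $n$. A suitable random start reduces this factor to a logarithm. Random penalty weights were used for variable selection in [16]. The use of an exponential law, under which a small shift costs only a constant factor in probability, is familiar from graph decompositions [17].

PROPOSITION 7 *Let $n\ge3$, and let $A$ have condition $\kappa$ at level $s\ge144\kappa k$. Let the $w_i$ be independent, with density proportional to $n^{w_i}$ on $[1,2]$. Then, for each of the four formulations and all parameter values, FW-RDUS satisfies*
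$$\mathbb E\,\|x^t\|_0\le400\,\kappa k\ln n\qquad\forall t\ge1.$$

*Proof* The supports are nested, so it suffices to consider $t=1$. The vector $|x^1|$ is a supergradient of the optimal value, which is concave in $w$. It is therefore determined by $w$ almost everywhere, and measurable.

Let $\eta=1/\ln n$. Let $\mathcal B_i$ be the event that either $S_1=\{i\}$ or $|x_i^1|\ge\lambda_1\eta/(18L)$. By Proposition 1, at most $1+144\kappa k/\eta$ of the events $\mathcal B_i$, $i\notin K$, occur together.

Let $w_i\ge1+\eta$, and obtain $w'$ from $w$ by lowering $w_i$ by $\eta$. Denote the results of the first step by $(x,g,\lambda)$ and $(x',g',\lambda')$. We claim that $x_i\ne0$ implies $w'\in\mathcal B_i$.

We may assume that $x_j'\ne0$ for some $j\ne i$. With $D=\|A(x-x')\|$, we have $\|g-g'\|_\infty\le\sqrt L\,D$. Conditions (2) at $j$ give $\lambda'-\lambda\le\sqrt L\,D$. At $i$ they give $\lambda w_i\le\lambda'(w_i-\eta)+\sqrt L\,D$. Together these imply $\lambda'\eta\le3\sqrt L\,D$.

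By optimality of $x$, we have $\sum_lw_l'|x_l|\le\sum_lw_l|x_l|\le\sum_lw_l|x_l'|$. So (2) and (3) give
$$\tfrac12D^2\le\lambda'\sum_lw_l'(|x_l|-|x_l'|)\le\lambda'\eta|x_i'|.$$
Hence $|x_i'|\ge\lambda'\eta/(18L)$, which proves the claim.

The density at $w$ is $e$ times the density at $w'$, and $\Pr(w_i<1+\eta)=(e-1)/(n-1)$. Therefore
$$\Pr(x_i^1\ne0)\le\frac{e-1}{n-1}+e\Pr(\mathcal B_i).$$
Summing over $i\notin K$, we obtain
$$\mathbb E\|x^1\|_0\le k+e-1+e(1+144\kappa k\ln n)\le400\kappa k\ln n.\qquad■$$

## 6. Conclusions and future work

Under the assumptions of Proposition 3, the concave steps remove the dependence on the dimension from which the $\ell_1$ solution suffers. For $q>1/2$ and fixed $\kappa>17+12\sqrt2$, the worst-case size of the final support is $e^{\Theta(k)}$. This range of $q$ includes three of the four formulations at the exponents tested in [20].

The starting point is decisive. On the instances of Proposition 6(i), the $\ell_1$ start leaves exponentially many non-zeros, while the random start of Section 5 leaves $O(k^2)$ in expectation. These instances form an open set, but they are finely tuned, and we do not claim that they are typical. By Proposition 3, their $k$-sparse feasible vectors must have an exponentially large ratio $\Delta$.

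Three questions remain open. For $1<\kappa\le17+12\sqrt2$, we have only shown that the worst case lies between a superlinear power of $k$ and an exponential. Our lower bounds do not cover *exp*, or Formulation I with $p\ge1/2$. Finally, Proposition 7 uses only the first step and the nesting of the supports, and the later steps may remove its factor $\ln n$.

## Appendix: Convergence and unstable fixed points

Let $\mathcal E$ be the surface of a non-degenerate ellipsoid. The first result is a special case of [1, Theorem 2.9]. The Łojasiewicz inequality that it requires is provided by [5].

PROPOSITION A1 *Let $\Psi$ be analytic near a compact semialgebraic set $Z\subseteq\mathcal E$, and let $\{x^t\}\subset Z$. Suppose there are $a_1,a_2>0$ such that, for all $t$,*
$$\Psi(x^t)-\Psi(x^{t+1})\ge a_1\|x^{t+1}-x^t\|^2,$$
*and the component of $\nabla\Psi(x^{t+1})$ tangent to $\mathcal E$ has norm at most $a_2\|x^{t+1}-x^t\|$. Then $\{x^t\}$ converges.*

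The second result follows from the centre-stable manifold theorem [21, Theorem III.7]. Each fixed point in the statement has an open neighbourhood in which the orbits that never leave lie on a submanifold of positive codimension, and countably many such neighbourhoods cover all these fixed points.

PROPOSITION A2 *Let $\Phi$ be a smooth map from an open subset of $\mathcal E$ to $\mathcal E$. There is a null set $Z\subset\mathcal E$ with the following property. If an orbit of $\Phi$ converges to a fixed point at which $\Phi'$ is invertible and has an eigenvalue of modulus larger than one, then the orbit eventually lies in $Z$.*
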